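# THE CRITICAL SHIFT OF AN ALGORITHM COMPUTING A SYMMETRIC LOW RANK ORTHOGONAL APPROXIMATION, AND ITS DEPENDENCE ON THE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract:** The shifted polar iteration for the symmetric rank $r$ orthogonal approximation of a real symmetric tensor $\mathcal A$ of order $m\ge3$ is known to converge when its shift exceeds $(m-1)\rho(\mathcal A)^2$. We ask how much shift is really needed, in the worst case over all dimensions, tensors and starting points. The answer depends on the rank. In units of $\rho(\mathcal A)^2$, the critical shift is $m/2-1$ for $r=1$, lies strictly below $m-1$ for every $r$, and tends to $m-1$ as $r\to\infty$. We compute it exactly when $m$ is even and $r\ge3m^2$. For all $m\ge3$ and $r\ge1$, it equals $m\Psi(\sqrt r/m)$ up to an absolute additive constant, where $\Psi$ is an explicit function rising from $1/2$ to $1$. All lower bounds are given by two-cycles that contain no KKT point.

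**Key words:** *symmetric tensor, low rank orthogonal approximation, polar decomposition, shift, global convergence, Chebyshev polynomial*

**Mathematics Subject Classification:** *15A18, 15A69, 90C26*

## 1 Introduction

Approximating a symmetric tensor by a combination of powers of orthonormal vectors is a basic task in signal processing and data analysis. Many algorithms for it repeat one step: compute a gradient, add a multiple of the current iterate, and orthonormalize. The multiple is called the shift. A large shift guarantees convergence but shortens the steps, so it is useful to know how small it may be.

In rank one, Kofidis and Regalia [11] analyzed the unshifted method under a convexity hypothesis, and Kolda and Mayo [12] used a shift to enforce this hypothesis. Stability of fixed points is studied in [12, 15], and adaptive or problem-specific shifts in [10, 13]. For higher rank, polar decomposition methods appear in [5, 7, 9, 14, 16]. The closest work to ours is that of Du and Hu [6]. They prove global convergence for the symmetric low rank orthogonal approximation (SLROA) problem when the shift exceeds $(m-1)\rho(\mathcal A)^2$, again by convexity. We know of no smaller shift that has been proved sufficient for general $r$.

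The analysis in [6] also contains a second condition, in which $2\sqrt r$ competes with $m-1$. It is not needed for the guarantee just quoted, since the two parameters of the algorithm enter only through their sum. However, it suggests a question that we have not found in the literature. *Does the shift that the algorithm needs depend on the rank, and does anything happen when $r$ is comparable with $m^2$?*

We answer both parts affirmatively. For $r\ll m^2$, about half of the convexity shift is enough. Locally, this is the familiar factor two between the step sizes $1/L$ and $2/L$ of gradient methods. For $r\gg m^2$ the factor is lost, because the columns can cooperate to make the matrix in the polar step nearly singular. We determine the transition between the two regimes. The upper bound combines a Chebyshev minorant for a single column with an inequality that limits this cooperation.

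Section 2 states the main theorem, and Section 3 collects the lemmas. Section 4 proves convergence above an explicit shift. Section 5 constructs cycles, and Section 6 treats the transition. Section 7 lists what remains open.

## 2 Preliminaries and Algorithmic Description

### 2.1 Notation

Throughout, $m\ge3$ and $1\le r\le n$. For a nonzero $\mathcal A\in\mathrm S(\otimes^m\mathbb R^n)$, put
$$P(\mathbf x):=\mathcal A\mathbf x^m,\qquad \rho(\mathcal A):=\max_{\|\mathbf x\|=1}|P(\mathbf x)|,\qquad \mathbf g(\mathbf x):=P(\mathbf x)\,\mathcal A\mathbf x^{m-1}.$$
Banach's theorem [3] gives $\|\mathcal A\mathbf x^{m-1}\|\le\rho(\mathcal A)$ for unit $\mathbf x$. If a smooth function $\tilde P$ agrees with $P$ on the unit sphere, then for unit $\mathbf x$,
$$\mathbf g(\mathbf x)=P(\mathbf x)^2\mathbf x+\tfrac1mP(\mathbf x)(I-\mathbf x\mathbf x^\top)\nabla\tilde P(\mathbf x).\tag{2.1}$$

The spectral and Frobenius norms of matrices are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\mathrm{St}(r,n)$ for the set of $n\times r$ matrices with orthonormal columns. The Chebyshev polynomial $T_m$ is defined by $T_m(\cos\theta)=\cos m\theta$.

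### 2.2 The algorithm and its critical shift

The SLROA problem is equivalent to
$$\max\Big\{f(X):=\sum_{i=1}^rP(\mathbf x_i)^2\ :\ X=[\mathbf x_1,\dots,\mathbf x_r]\in\mathrm{St}(r,n)\Big\}.\tag{2.2}$$
Let $K(X):=[\mathbf g(\mathbf x_1),\dots,\mathbf g(\mathbf x_r)]$, so that $\nabla f=2mK$. A feasible $X$ is a KKT point if $K(X)=XS$ for a symmetric $S$.

**Algorithm A** ([6]). Given $X^{(0)}\in\mathrm{St}(r,n)$ and a shift $\tau>0$, compute for $p=0,1,\dots$ a polar decomposition
$$K(X^{(p)})+\tau X^{(p)}=X^{(p+1)}H^{(p+1)},\qquad X^{(p+1)}\in\mathrm{St}(r,n),\quad H^{(p+1)}\succeq0.$$

In the notation of [6], $\tau=(\gamma+\epsilon)/m$. We omit the stopping test and study the whole sequence.

Call $\alpha:=\tau/\rho(\mathcal A)^2$ the *relative shift*. It is *safe* for $(m,r)$ if the iterates converge to a KKT point for every $n\ge r$, every nonzero $\mathcal A$, every $X^{(0)}$ and every choice of polar factors. The *critical shift* $\alpha^*(m,r)$ is the supremum of the unsafe values.

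A *proper cycle* is an orbit of period two in which both polar factors are unique and neither point is a KKT point. Let $\alpha^\circ(m,r)$ be the supremum of the relative shifts at which some tensor has a proper cycle. Clearly $\alpha^\circ\le\alpha^*$. By Lemma 5.1 below, every positive value below $\alpha^*$ is unsafe, and every positive value below $\alpha^\circ$ admits a proper cycle.

For $0\le\theta\le\pi/(2m)$, define
$$\mu(\theta):=\sum_{j=1}^{m-1}\cos2j\theta=\frac{\cos m\theta\,\sin(m-1)\theta}{\sin\theta}=\tfrac12\cot\theta\sin2m\theta-\cos^2m\theta,$$
$$\nu_r(\theta):=\tfrac12\big(\mu(\theta)-\cos^2m\theta\big)+\tfrac14\sqrt{r-1}\,\sin2m\theta,$$
with limits understood at $\theta=0$. Set $\omega_r:=\arcsin(1/\sqrt r)$ and
$$\bar\alpha(m,r):=\max_{0\le\theta\le\pi/(2m)}\min\{\mu(\theta),\nu_r(\theta)\},$$
$$\Psi(c):=\sup_{0<y\le\pi/2}\frac{\sin2y}{4y}\big(1+\min\{cy,1\}\big).$$
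The function $\Psi$ is nondecreasing, with $\Psi(0)=1/2$ and $\Psi(c)\to1$ as $c\to\infty$.

**Theorem 2.1 (Critical Shift).** *Let $m\ge3$ and $r\ge1$. The following statements hold for $\alpha^*$, and also for $\alpha^\circ$.*

(a) *$\alpha^*(m,r)\le\bar\alpha(m,r)<m-1$.*

(b) *$\alpha^*(m,r)$ is nondecreasing in $r$, with $\alpha^*(m,1)=m/2-1$ and $\lim_{r\to\infty}\alpha^*(m,r)=m-1$.*

(c) *If $m$ is even and $r\ge3m^2$, then*
$$\alpha^*(m,r)=\sqrt r\,\cos(m\omega_r)\sin\big((m-1)\omega_r\big).$$

(d) *There is an absolute constant $C$ such that*
$$m\Psi(\sqrt r/m)-C\le\alpha^*(m,r)\le m\Psi(\sqrt r/m).$$

*Proof.* Theorem 4.1 and Proposition 4.2 give the upper bounds. Lemma 5.1 gives monotonicity, and Theorems 5.3, 5.4 and 6.1 give the lower bounds. □

For example, $\alpha^*(4,1)=1$, whereas
$$\alpha^*(4,r)=3-\frac{28}r+\frac{56}{r^2}-\frac{32}{r^3}\qquad(r\ge48).$$

## 3 Technical Lemmas

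The first lemma is the semialgebraic case of [2, Theorem 2.9].

**Lemma 3.1 (Abstract Convergence).** *Let $\Phi$ be proper, lower semicontinuous and semialgebraic. Suppose that for some $a,b>0$ and all $p$,*
$$\Phi(x^{p+1})+a\|x^{p+1}-x^p\|^2\le\Phi(x^p),\qquad\operatorname{dist}(0,\partial\Phi(x^{p+1}))\le b\|x^{p+1}-x^p\|.$$
*If a subsequence tends to $x^*$ and its values tend to $\Phi(x^*)$, then $x^p\to x^*$ and $0\in\partial\Phi(x^*)$.*

The next lemma replaces convexity. Its proof uses the classical method of counting zeros against a Chebyshev polynomial; see [4].

**Lemma 3.2 (Chebyshev Minorant).** *Let $\rho(\mathcal A)\le1$ and let $\mathbf x,\mathbf y$ be unit vectors. Write $|P(\mathbf x)|=\cos m\theta$ with $0\le\theta\le\pi/(2m)$. Then*
$$P(\mathbf y)^2\ge P(\mathbf x)^2+2m\langle\mathbf g(\mathbf x)+\mu(\theta)\mathbf x,\ \mathbf y-\mathbf x\rangle.$$

*Proof.* We may assume $n\ge2$, by padding with zeros, and $\lambda:=P(\mathbf x)\ge0$, by changing the sign of $\mathcal A$. By continuity we may also assume $\rho(\mathcal A)<1$, so that $\theta>0$.

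Choose a unit vector $\mathbf e\perp\mathbf x$ with $\mathbf y\in\operatorname{span}\{\mathbf x,\mathbf e\}$. Put
$$p(t):=P(\mathbf x\cos t+\mathbf e\sin t),\qquad\ell(t):=\cos\theta\cos t+\frac{p'(0)}{T_m'(\cos\theta)}\sin t,$$
and $q(t):=p(t)-T_m(\ell(t))$. This trigonometric polynomial has degree at most $m$ and satisfies $q(t+\pi)=(-1)^mq(t)$. It vanishes to order at least two at $0$ and at $\pi$.

Let $J$ be the arc where $\ell\ge\cos(\pi/m)$. It contains $0$ in its interior. On each of the two arcs between $J$ and $J+\pi$, the function $\ell$ passes monotonically through the values $\cos(j\pi/m)$, $1\le j\le m-1$. At these values $T_m=(-1)^j$. Since $|p|<1$, the function $q$ has at least $m-2$ zeros inside each of the two arcs.

We have now found $2m$ zeros, counted with multiplicity, and $q\not\equiv0$. So there are no others. As $q>0$ at both ends of $J$, it follows that $q\ge0$ on $J$.

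The polynomial $T_m$ is convex on $[\cos(\pi/m),\infty)$. Hence on $J$,
$$p(t)\ge\lambda+T_m'(\cos\theta)(\ell(t)-\cos\theta).\tag{3.1}$$
Outside $J$, the right side is at most its value at $\ell=\cos(\pi/m)$, which is at most $-1$. So (3.1) holds for all $t$.

Since $T_m'(\cos\theta)=m\sin m\theta/\sin\theta$, inequality (3.1) says that
$$P(\mathbf y)-\lambda\ge m\Big\langle\mathcal A\mathbf x^{m-1}+\frac{\sin(m-1)\theta}{\sin\theta}\mathbf x,\ \mathbf y-\mathbf x\Big\rangle.$$
Now use $P(\mathbf y)^2\ge\lambda^2+2\lambda(P(\mathbf y)-\lambda)$. □

**Lemma 3.3.** *On $[0,\pi/(2m)]$, the function $\mu$ is strictly decreasing. Both $\mu$ and $\nu_r$ are concave functions of $t=\sin^2m\theta$.*

*Proof.* Each term of $\mu$ is strictly decreasing. Moreover,
$$\frac{d}{dt}\cos2j\theta=-\frac{2j\sin2j\theta}{m\sin2m\theta}.\tag{3.2}$$
For $j<m$, the ratio $\sin2j\theta/\sin2m\theta$ increases, because $x\cot x$ decreases on $(0,\pi)$. Thus $\mu$ is concave in $t$. So is $2\nu_r=\mu-(1-t)+\sqrt{(r-1)t(1-t)}$. □

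**Lemma 3.4 (Short Rotation).** *For $X,Y\in\mathrm{St}(r,n)$, there is an orthogonal matrix $R$ with $RX=Y$ and $\|R-I\|\le\|Y-X\|_F$.*

*Proof.* Put $D=Y-X$ and $\delta=\|D\|_F$. If $\delta\ge2$, any orthogonal $R$ with $RX=Y$ will do.

Otherwise let $M=X+Y$. Then $M^\top M=4I-D^\top D\succeq(4-\delta^2)I$, and $M^\top D$ is skew-symmetric. Let $M^\dagger$ be the pseudoinverse, and put $E=MM^\dagger$ and $B=DM^\dagger$. Then $EB$ is skew-symmetric. Hence so is
$$\Xi:=EB+(I-E)B-B^\top(I-E),$$
and $\Xi M=D$. The nonzero singular values of a real skew-symmetric matrix come in pairs, so
$$\|\Xi\|^2\le\tfrac12\|\Xi\|_F^2\le\|B\|_F^2\le\frac{\delta^2}{4-\delta^2}.$$
The Cayley transform $R=(I-\Xi)^{-1}(I+\Xi)$ is orthogonal and maps $X$ to $Y$. It satisfies $\|R-I\|^2=4\|\Xi\|^2/(1+\|\Xi\|^2)\le\delta^2$. □

The rank enters the upper bound only through the following lemma.

**Lemma 3.5 (Polar Step).** *Let $X\in\mathrm{St}(r,n)$, and let $V$ have columns $b_i\mathbf x_i+\mathbf z_i$ with $\mathbf z_i\perp\mathbf x_i$. Let $V=YH$ be a polar decomposition with $Y\ne X$. Put $G=(Y-X)^\top(Y-X)$ and $w_i=G_{ii}/\operatorname{tr}G$. Then*
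$$\frac{\operatorname{tr}(HG)}{\operatorname{tr}G}\ge\sum_iw_ib_i-\Big((r-1)\sum_iw_i\|\mathbf z_i\|^2\Big)^{1/2}.$$

*Proof.* Take $R$ from Lemma 3.4 and set $N=(R-I)^\top(R-I)=2I-R-R^\top$. Then $X^\top NX=G$ and $0\preceq N\preceq(\operatorname{tr}G)I$. The matrix $N$ commutes with $R$, so the symmetric part of $R^\top N$ is $N-N^2/2\preceq N$. Since $H\succeq0$,
$$\operatorname{tr}(HG)\ge\operatorname{tr}(HX^\top R^\top NX)=\langle V,NX\rangle=\sum_ib_iG_{ii}+\sum_i\langle\mathbf z_i,N\mathbf x_i\rangle.$$
The component of $N\mathbf x_i$ orthogonal to $\mathbf x_i$ has squared norm
$$\|N\mathbf x_i\|^2-G_{ii}^2\le(\operatorname{tr}G)^2w_i(1-w_i).$$
Apply the Cauchy–Schwarz inequality and use $\sum_i(1-w_i)=r-1$. □

## 4 The Global Convergence with a Reduced Shift

**Theorem 4.1 (Convergence).** *If $\alpha>\bar\alpha(m,r)$, then every sequence generated by Algorithm A satisfies*
$$f(X^{(p+1)})-f(X^{(p)})\ge m\big(\alpha-\bar\alpha(m,r)\big)\rho(\mathcal A)^2\|X^{(p+1)}-X^{(p)}\|_F^2\tag{4.1}$$
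*and converges to a KKT point of (2.2).*

*Proof.* By scaling, assume $\rho(\mathcal A)=1$, so that $\tau=\alpha$. Write $X=X^{(p)}$, $Y=X^{(p+1)}$ and $V=K(X)+\alpha X=YH$.

**Part I. Sufficient increase.** We may assume $Y\ne X$. Use the notation of Lemma 3.5, put $h=\operatorname{tr}(HG)/\operatorname{tr}G\ge0$, and write $|P(\mathbf x_i)|=\cos m\theta_i$ with $0\le\theta_i\le\pi/(2m)$.

We have $\langle V,Y-X\rangle=\frac12\operatorname{tr}(HG)$ and $\langle\mathbf x_i,\mathbf y_i-\mathbf x_i\rangle=-\frac12G_{ii}$. Summing Lemma 3.2 over the columns therefore gives
$$f(Y)-f(X)\ge m\Big(h+\alpha-\sum_iw_i\mu(\theta_i)\Big)\operatorname{tr}G.\tag{4.2}$$

Let $t_i=\sin^2m\theta_i$. Define $t$ and $\theta\in[0,\pi/(2m)]$ by $t=\sin^2m\theta=\sum_iw_it_i$. Lemma 3.3 yields $\sum_iw_i\mu(\theta_i)\le\mu(\theta)$.

The columns of $V$ have $b_i=\alpha+1-t_i$. By Banach's theorem,
$$\|\mathbf z_i\|^2=P(\mathbf x_i)^2\big(\|\mathcal A\mathbf x_i^{m-1}\|^2-P(\mathbf x_i)^2\big)\le t_i(1-t_i).$$
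Lemma 3.5 and the concavity of $t(1-t)$ now give
$$h\ge\alpha+\cos^2m\theta-\tfrac12\sqrt{r-1}\sin2m\theta.$$
Combining this with $h\ge0$, we see that the bracket in (4.2) is at least
$$\max\{\alpha-\mu(\theta),\ 2(\alpha-\nu_r(\theta))\}\ge\alpha-\bar\alpha(m,r).$$
This proves (4.1).

**Part II. Convergence.** Here we follow [6]. Let $\Phi$ equal $-f$ on $\mathrm{St}(r,n)$ and $+\infty$ elsewhere. The normal space at $Y$ consists of the matrices $YS$ with $S$ symmetric. Hence $\partial\Phi(Y)$ contains
$$-\nabla f(Y)+2mY(H-\alpha I)=\nabla f(X)-\nabla f(Y)+2m\alpha(X-Y).$$
Since $\nabla f$ is Lipschitz on bounded sets, this element has norm at most a fixed multiple of $\|Y-X\|_F$. The manifold is compact and $f$ is continuous, so Lemma 3.1 applies. □

**Proposition 4.2.** *The following statements hold.*

(a) *$\bar\alpha(m,r)<m-1$ and $\bar\alpha(m,1)=m/2-1$.*

(b) *$\bar\alpha(m,r)\le m\Psi(\sqrt r/m)$.*

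(c) *If $m\ge4$ and $r\ge3m^2$, then $\omega_r<\pi/(2m)$ and $\bar\alpha(m,r)=\mu(\omega_r)$.*

*Proof.* (a) We have $\nu_r(0)=m/2-1$, and $\mu(\theta)<\mu(0)=m-1$ for $\theta>0$. This gives the strict inequality. By (3.2), the derivative of $2\nu_1$ with respect to $t$ at $0$ is $1-2m^{-2}\sum_{j<m}j^2$, which is negative for $m\ge3$. By concavity, $\nu_1$ is largest at $0$.

(b) Note that
$$\nu_r(\theta)=\tfrac14\big(\cot\theta+\sqrt{r-1}\big)\sin2m\theta-\cos^2m\theta.$$
Thus $\min\{\mu,\nu_r\}\le\frac14(\theta^{-1}+\min\{\sqrt r,\theta^{-1}\})\sin2m\theta$. Substitute $y=m\theta$.

(c) Since $\cot\omega_r=\sqrt{r-1}$, we have $\nu_r(\omega_r)=\mu(\omega_r)$. Put $\beta=2m\omega_r$. Then $\beta\le8\arcsin(1/\sqrt{48})<1.16$. As $\tan1.16<2.32$, it follows that
$$\tan\beta\le2\beta\le4m/\sqrt{r-1}.$$
Consequently,
$$\nu_r'(\omega_r)=m\sqrt{r-1}\cos\beta-(r/4-m)\sin\beta\ge0.$$
By Lemma 3.3, $\nu_r$ is nondecreasing up to $\omega_r$, and $\mu$ decreases after it. □

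## 5 The Cycles below the Critical Shift

**Lemma 5.1.** *If $\alpha$ is unsafe for $(m,r)$, then every $\alpha'\in(0,\alpha]$ is unsafe for $(m,r')$ whenever $r'\ge r$. The same holds for the existence of a proper cycle.*

*Proof.* Replace $P$ by $P+c\,x_{n+1}^m$ with $c\ge\rho(\mathcal A)$, and append a zero row to the iterates. This gives a run with the same $\tau$ and with spectral radius $c$, so the relative shift can be lowered at will.

To raise the rank, pad the tensor with zeros and replace each iterate $X$ by $\operatorname{diag}(X,1)$. Both operations preserve the KKT property, its failure, and the uniqueness of polar factors. □

All our cycles have the same shape. Write points of $\mathbb R^{r+d}$ as $(\mathbf v,\mathbf w)\in\mathbb R^r\times\mathbb R^d$. For $U\in\mathrm{St}(d,r)$, put $\Pi=UU^\top$ and
$$X_\phi:=\begin{bmatrix}I-\Pi+\cos\phi\,\Pi\\ \sin\phi\,U^\top\end{bmatrix}\in\mathrm{St}(r,r+d).$$

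**Lemma 5.2 (Cycle Criterion).** *Let $P(\mathbf v,-\mathbf w)=P(\mathbf v,\mathbf w)$ and $0<\phi<\pi/2$. Suppose that*
$$K(X_\phi)=\begin{bmatrix}S-\eta_1\cos\phi\,\Pi\\-\eta_2\sin\phi\,U^\top\end{bmatrix},\qquad S=S^\top,\quad S\Pi=0,\quad\eta_1<\eta_2.\tag{5.1}$$
*Put $\tau=(\eta_1+\eta_2)/2$. If $S+\tau I\succ0$, then $\tau>0$, and $\{X_\phi,X_{-\phi}\}$ is a proper cycle for the shift $\tau$.*

*Proof.* Positivity of $\tau$ follows from $S\Pi=0$. Direct multiplication gives $K(X_\phi)+\tau X_\phi=X_{-\phi}H$ with
$$H=S+\tau(I-\Pi)+\tfrac12(\eta_2-\eta_1)\Pi\succ0.$$
By evenness in $\mathbf w$, the next step returns to $X_\phi$.

If either point were a KKT point, the two matrices would have the same range. This is impossible, since $X_\phi^\top X_{-\phi}=I-\Pi+\cos2\phi\,\Pi$ is not orthogonal. □

The first examples are built from Chebyshev forms, which are also extremal in other tensor problems [1].

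**Theorem 5.3 (Rank One and Even Orders).** *We have $\alpha^\circ(m,1)\ge m/2-1$. If $m$ is even and $\omega_r<\pi/(2m)$, then $\alpha^\circ(m,r)\ge\mu(\omega_r)$.*

*Proof.* **Part I. Rank one.** Take $r=d=1$, $U=1$ and $P(v,w)=\operatorname{Re}(v+\mathrm iw)^m$. Then $\rho(\mathcal A)=1$, and (5.1) holds for small $\phi>0$ with $S=0$ and
$$\eta_1=-\frac{\cos m\phi\cos(m-1)\phi}{\cos\phi},\qquad\eta_2=\frac{\cos m\phi\sin(m-1)\phi}{\sin\phi}.$$
As $\phi\to0$, we have $\eta_1\to-1$ and $\eta_2\to m-1$. Hence $\tau\to m/2-1$.

**Part II. Even orders.** Take $d=1$, $U=r^{-1/2}(1,\dots,1)^\top$ and $\phi=\pi/4$. For $0<b<1$, put $B=\operatorname{diag}(b\Pi,1)$. Since $m$ is even, the function
$$\tilde P(\mathbf x)=T_m\big(\sqrt{\mathbf x^\top B\mathbf x}\big)$$
agrees on the sphere with a form of degree $m$. This form is even in $w$ and has $\rho(\mathcal A)=1$.

Every column of $X_\phi$ satisfies $\mathbf x^\top B\mathbf x=(1+b)/(2r)=:\sin^2\theta$, where $0<\theta<\omega_r$. By (2.1),
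$$K(X_\phi)=\sigma X_\phi-\xi BX_\phi,\qquad\xi=\frac{\sin2m\theta}{\sin2\theta}>0,\quad\sigma=\cos^2m\theta+\xi\sin^2\theta.$$
Thus (5.1) holds with
$$S=\sigma(I-\Pi)\succeq0,\qquad\eta_1=b\xi-\sigma,\qquad\eta_2=\xi-\sigma=\mu(\theta).$$
As $b\to1$, we have $\theta\to\omega_r$ and $\tau\to\mu(\omega_r)>0$. □

To cover odd orders as well, we let the columns oscillate in different, nearly orthogonal directions. These directions come from the well-known harmonic frames of multiplicative subgroups; see [17].

**Theorem 5.4 (Large Rank).** *For every $m\ge3$, $\lim_{r\to\infty}\alpha^\circ(m,r)=m-1$.*

*Proof.* By Lemma 5.1, Theorem 4.1 and Proposition 4.2, it suffices to find proper cycles whose relative shifts have lower limit at least $m-1$.

**Part I. The projection.** Fix an integer $L\ge2$. By Dirichlet's theorem there are arbitrarily large primes $r\equiv1\pmod{2L}$. Let $\Gamma\subset\mathbb F_r^\times$ be the subgroup of order $d=(r-1)/L$. It contains $-1$, so
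$$\Pi_{jk}:=\frac1r\sum_{a\in\Gamma}e^{2\pi\mathrm ia(j-k)/r}$$
is a real orthogonal projection of rank $d$. Write $\Pi=UU^\top$ with $U\in\mathrm{St}(d,r)$.

The diagonal entries of $\Pi$ equal $\delta^2:=d/r$. Expanding the indicator of $\Gamma$ in multiplicative characters and using that Gauss sums have modulus at most $\sqrt r$ [8, Chapter 8], we get
$$|\Pi_{jk}|\le\chi\delta^2\quad(j\ne k),\qquad\chi:=\sqrt r/d.$$
For fixed $L$, we have $\chi\to0$ and $\delta^2\to1/L$ as $r\to\infty$.

Call a real matrix *invariant* if its $(j,k)$ entry is a function of $j-k$ that is unchanged under multiplication by $\Gamma$. Such a matrix is a symmetric circulant whose eigenvalues at the frequencies in $\Gamma$ coincide. Therefore it commutes with $\Pi$ and acts as a scalar on the range of $\Pi$.

**Part II. The tensor.** Define a polynomial $Q$ by $Q(s,\sigma^2)=\operatorname{Re}(s+\mathrm i\sigma)^m$. Fix $0<b<1$ and set
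$$\mathbf s=(I-\Pi)\mathbf v,\qquad\mathbf p=\Pi\mathbf v/\delta,\qquad\mathbf q=U\mathbf w/\delta,\qquad\sigma_j=(bp_j^2+q_j^2)^{1/2}.$$
Then $P(\mathbf v,\mathbf w):=\sum_jQ(s_j,\sigma_j^2)$ is a form of degree $m$, even in $\mathbf w$.

On the unit sphere, $\|\mathbf s\|^2+\delta^2\|\mathbf p\|^2+\delta^2\|\mathbf q\|^2=1$. In particular $\sum_j\sigma_j^2\le\delta^{-2}$, so the set $J=\{j:\sigma_j>\chi^{1/3}\}$ has at most $\delta^{-2}\chi^{-2/3}$ elements. By Gershgorin's theorem, $\|\Pi_{JJ}\|\le\delta^2(1+|J|\chi)$. Since $\mathbf p$ and $\mathbf q$ lie in the range of $\Pi$,
$$\sum_js_j^2+\sum_{j\in J}\sigma_j^2\le1+\delta^{-2}\chi^{1/3}.$$
Also $\sum_{j\notin J}\sigma_j^m\le\delta^{-2}\chi^{(m-2)/3}$. Using $|Q(s,\sigma^2)|\le(s^2+\sigma^2)^{m/2}$ and Minkowski's inequality, we obtain
$$\rho(\mathcal A)^{1/m}\le(1+\delta^{-2}\chi^{1/3})^{1/2}+(\delta^{-2}\chi^{(m-2)/3})^{1/m}.$$
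The right side tends to $1$ as $r\to\infty$.

**Part III. The cycle.** Take $\phi=\pi/4$. At the $k$th column of $X_\phi$, the arguments of $Q$ are
$$s_{jk}=(I-\Pi)_{jk},\qquad\sigma_{jk}^2=\frac{1+b}{2\delta^2}\Pi_{jk}^2.$$
Evaluating $Q$ and its partial derivatives at these arguments, define
$$\lambda=\sum_jQ,\qquad B_{jk}=\tfrac1m\partial_1Q,\qquad C_{jk}=\tfrac2m\Pi_{jk}\,\partial_2Q.$$
The number $\lambda$ does not depend on $k$, and $B$ and $C$ are invariant. Differentiation gives
$$K(X_\phi)=\lambda\begin{bmatrix}(I-\Pi)B+b\,\delta^{-2}\cos\phi\,\Pi C\\ \delta^{-2}\sin\phi\,U^\top C\end{bmatrix}.$$
Now $\Pi C$ is a multiple of $\Pi$, and the multiple can be read from the diagonal. So $K(X_\phi)$ has the form in (5.1), with
$$S=\lambda(I-\Pi)B,\qquad\eta_2=-\frac{2\lambda}{m\delta^4}\sum_j\Pi_{jk}^2\,\partial_2Q,\qquad\eta_1=b\eta_2.$$

For $j\ne k$, both $|s_{jk}|$ and $\sigma_{jk}$ are at most $\chi$. Moreover,
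$$\sum_{j\ne k}(s_{jk}^2+\sigma_{jk}^2)\le(1+\delta^{-2})(\delta^2-\delta^4)\le1.$$
Since $m\ge3$, the terms with $j\ne k$ contribute $o(1)$ to $\lambda$ and to $\eta_2$ as $r\to\infty$ with $L$ fixed. The bound $|B_{jk}|\le(s_{jk}^2+\sigma_{jk}^2)^{(m-1)/2}$ also gives $\sum_{j\ne k}|B_{jk}|\le1$. Hence $B\succeq(B_{kk}-1)I$.

Let $r\to\infty$ and then $L\to\infty$. The diagonal argument $(s_{kk},\sigma_{kk}^2)$ tends to $(1,0)$, where $Q=1$, $\partial_1Q=m$ and $\partial_2Q=-\binom m2$. Therefore
$$\lambda\to1,\qquad\eta_2\to m-1,\qquad S\succeq-o(1)I.$$
Lemma 5.2 applies, with $\tau\to(1+b)(m-1)/2$. Finally let $b\to1$. □

## 6 The Transition between Small and Large Ranks

**Theorem 6.1 (Transition Profile).** *There is an absolute constant $C$ such that $\alpha^\circ(m,r)\ge m\Psi(\sqrt r/m)-C$ for all $m\ge3$ and $r\ge1$.*

*Proof.* Put $c=\sqrt r/m$. Since $\Psi\le1$, we may assume that $m$ exceeds any fixed constant.

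**Part I. The case $r\le m$.** On $(0,\pi/2]$ we have $\sin2y/(2y)\le1-y^2/3$. Hence
$$\Psi(c)\le\sup_{y}\Big(\frac12-\frac{y^2}6+\frac{cy}2\Big)=\frac12+\frac{3c^2}8.$$
Thus $m\Psi(c)\le m/2+1$. On the other hand, $\alpha^\circ(m,r)\ge m/2-1$ by Theorem 5.3 and Lemma 5.1.

**Part II. The tensor for $r>m$.** The expression defining $\Psi$ decreases for $y\ge\min\{1/c,\pi/4\}$. So it suffices to consider $0<y<\min\{1/c,\pi/4\}$. Fix such a $y$ and put
$$s=1-cy\in(0,1),\qquad\kappa=\big(1-(1-s^2)/r\big)^{-1/2}.$$
Take $d=1$ and $U=r^{-1/2}(1,\dots,1)^\top$. The columns $\mathbf a_1,\dots,\mathbf a_r$ of $\kappa(I-\Pi+s\Pi)$ are unit vectors. Define
$$F(t)=t^2T_{m-2}(t),\qquad\tilde P(\mathbf v,w)=\sum_jF(\langle\mathbf a_j,\mathbf v\rangle).$$
The polynomial $F$ has degree $m$ and the parity of $m$. So $\tilde P$ agrees on the sphere with a form of degree $m$, which is even in $w$. Since $|F(t)|\le t^2$ on $[-1,1]$,
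$$\rho(\mathcal A)\le\kappa^2=1+O(1/m).$$
Here and below, the implied constants are absolute.

Let $\mathbf v_k$ be the upper block of the $k$th column of $X_\phi$. Then $\langle\mathbf a_j,\mathbf v_k\rangle$ equals $t$ for $j=k$ and $t'$ otherwise, where
$$t'=-\kappa(1-s\cos\phi)/r,\qquad t=\kappa+t'.$$
Put $\lambda=F(t)+(r-1)F(t')$. By (2.1), the matrix $K(X_\phi)$ has the form in (5.1), with $S=\sigma(I-\Pi)$ and
$$\begin{aligned}
\eta_2&=\frac\lambda m\big(tF'(t)+(r-1)t'F'(t')\big)-\lambda^2,\\
\eta_2-\eta_1&=\frac{\lambda\kappa s}{m\cos\phi}\big(F'(t)+(r-1)F'(t')\big),\\
\sigma&=\frac{\lambda\kappa}m\big(F'(t)-F'(t')\big)-\eta_2.
\end{aligned}$$

**Part III. The estimates.** These expressions are continuous at $\phi=0$, and we evaluate them there. Write $t=\cos\theta$. Then
$$\sin\theta=\kappa(1-s)\frac{\sqrt{r-1}}r=\frac ym\big(1+O(1/m)\big).$$
It follows that
$$F(t)=\cos y+O(1/m),\qquad F'(t)=m^2\frac{\sin y}y+O(m).$$
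Also $|t'|\le2/r$, so $F(t')=O(r^{-2})$ and $F'(t')=O(r^{-1}+mr^{-2})=O(r^{-1})$.

With $Z:=m\sin2y/(2y)\ge2m/\pi$, we conclude that
$$\eta_2=Z+O(1),\qquad\eta_2-\eta_1=s\,(Z+O(1)),\qquad\sigma=O(1).$$
Hence
$$\tau=\frac{\eta_1+\eta_2}2=m\,\frac{\sin2y}{4y}(1+cy)+O(1).$$

For large $m$, we have $\eta_1<\eta_2$ and $S+\tau I\succ0$. Both inequalities persist for small $\phi>0$, so Lemma 5.2 provides proper cycles. Dividing $\tau$ by $\rho(\mathcal A)^2$ lowers it by at most $O(1)$. Taking the supremum over $y$ completes the proof. □

The profile has a closed form beyond an explicit point. Let $\beta_0\approx1.1656$ be the root of $\tan\beta=2\beta$ in $(0,\pi/2)$, and let $c\ge2/\beta_0$. The function $(1+cy)\sin2y/(4y)$ is log-concave on $(0,1/c]$. Its logarithmic derivative at $y=1/c$ is $2\cot(2/c)-c/2\ge0$. Hence
$$\Psi(c)=\frac c2\sin\frac2c\qquad(c\ge2/\beta_0).$$
This is the range $r\ge(2/\beta_0)^2m^2\approx2.94\,m^2$, which explains the constant $3$ in Theorem 2.1(c).

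## 7 Conclusions

The worst-case shift of Algorithm A depends on the rank. For large $m$ it doubles, from about $\frac m2\rho(\mathcal A)^2$ to about $m\rho(\mathcal A)^2$, as $r$ passes through the scale $m^2$. The convexity shift of [6] can be lowered for every pair $(m,r)$, but it is the best bound independent of the rank at every order $m\ge3$.

We obtained the exact value only for $r=1$ and for even $m$ with $r\ge3m^2$. In the other cases it is determined up to an absolute additive constant. Our cycles use $n>r$, so the critical shift for the restricted problem $n=r$ remains open, although Theorem 4.1 bounds it from above.
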